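# Lower bounds for finding subsets maximizing minimum structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *MST-remote K-set problem* asks for $K$ out of $n$ given points whose minimum spanning tree is as long as possible. The *TSP-remote* and *Steiner-remote K-set problems* are defined in the same way. Halldórsson, Iwano, Katoh and Tokuyama introduced these problems in 1994. They asked whether the Euclidean problem is NP-hard and whether the Steiner problem is $\Sigma_2^p$-hard.

We answer both questions, and determine the order of the best exponent for trees and tours in the plane under the Exponential Time Hypothesis (ETH). We show: (1) The MST-remote K-set problem in the plane is strongly NP-hard and W[1]-hard, and under ETH it has no $f(K)n^{o(\sqrt K)}$ time algorithm. (2) It can be solved in $n^{O(\sqrt K)}$ time on a real RAM. (3) Under ETH, it has no $f(K)n^{o(K/\log K)}$ time algorithm in four dimensions. (4) Under ETH, the TSP-remote K-set problem in the plane has no exact $f(K)n^{o(K)}$ time algorithm. (5) The Steiner-remote K-set problem in metric graphs is $\Sigma_2^p$-complete.

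## 1 Introduction

Let $S$ be a metric space of $n$ points. For $P\subseteq S$, let $MST(P)$ be a minimum spanning tree of $P$, let $TSP(P)$ be a shortest closed tour of $P$, and let $St(P)$ be a shortest tree spanning a set between $P$ and $S$. We write $l(\cdot)$ for total length. Halldórsson, Iwano, Katoh and Tokuyama [10] defined three problems.

**MST-remote K-set problem:** Maximize $l(MST(P))$ over all $P\subseteq S$ with $|P|=K$.

**TSP-remote K-set problem:** Maximize $l(TSP(P))$ over the same sets.

**Steiner-remote K-set problem:** Maximize $l(St(P))$ over the same sets.

They obtained approximation ratios 4, 3 and 3, respectively, and an asymptotic ratio of about 2.25 for the first problem in the Euclidean plane. Their hardness proofs use non-geometric metrics. Thus, a polynomial time exact algorithm for the planar MST-remote K-set problem remained possible, and such an algorithm does exist for maximizing the perimeter of the convex hull [1]. Euclidean NP-hardness is posed as an open problem in [10] and is recorded as open in the compendium [5]. We know of no later solution.

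The closest hardness result is that of Dorrigiv et al. [7], who maximize the minimum spanning tree when one point must be taken from each of a family of disks. In a remote K-set problem no such rule is available, and the objective alone must force the shape of the solution. For a different dispersion measure, the sum of squared distances, Cevallos, Eisenbrand and Morell [2] proved NP-hardness in three dimensions.

The optimal dependence on $K$ is known for several other geometric selection problems. Marx and Sidiropoulos [15] showed that the exponent for finding $K$ disjoint unit balls in $d$ dimensions is of order $K^{1-1/d}$ under ETH. Marx and Pilipczuk [14] obtained $n^{O(\sqrt K)}$ time algorithms in the plane by separating the Voronoi diagram of the unknown solution. Cohen-Addad et al. [4] showed that, under ETH, $K$-median requires an exponent linear in $K$ already in four dimensions.

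We first prove that the planar MST-remote K-set problem is strongly NP-hard and W[1]-hard, and that under ETH its exponent cannot be $o(\sqrt K)$. We then give a matching algorithm on a real RAM. Under ETH, this saving over exhaustive search is limited in two ways. In four dimensions the exponent cannot be $o(K/\log K)$, so the bound $K^{1-1/d}$ does not carry over. For tours with coordinates given in binary, it cannot be $o(K)$ even in the plane. Finally, we settle the other complexity question of [10] by proving that the Steiner-remote K-set problem in metric graphs is $\Sigma_2^p$-complete.

ETH states that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in $O(2^{cN})$ time [11]. In the lower bounds, coordinates are rational, $f$ is any computable function, and running times may include a further factor polynomial in the input length.

## 2 Hardness results for the planar case

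All our geometric instances have the same form. We fix a set $Z$ of $K$ *sites*, and give each site $z$ a nonempty list of *displacements* $x$ with $|x|\le\delta$. The points $z+x$ form the *cloud* of $z$. The number $\delta$ is so small that the clouds are disjoint, and $S$ is their union. A *transversal* consists of one point from each cloud. Every other $K$-set misses a cloud.

**Lemma 2.1** *(a) If a $K$-set $P$ meets exactly the clouds of $U\subseteq Z$, then $l(MST(P))\le l(MST(U))+2K\delta$. The same holds for $TSP$.*

*(b) If $v\ne0$ and $|h|\le|v|/2$, then*
$$0\le |v+h|-|v|-\frac{h\cdot v}{|v|}\le\frac{|h|^2}{|v|}.$$

**Proof** For (a), move each point of $P$ to its site. A tree or tour of $U$ extends to the resulting multiset by edges of length zero. Moving the points back lengthens each of at most $K$ edges by at most $2\delta$.

For (b), put $a=|v|+h\cdot v/|v|\ge|v|/2$. Then $a\le|v+h|\le\sqrt{a^2+|h|^2}\le a+|h|^2/(2a)$. □

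We call $h\cdot v/|v|$ the *linear change* of the length $|v|$.

**Theorem 2.2** *The MST-remote K-set problem in the Euclidean plane is NP-hard, and W[1]-hard with parameter $K$. Under ETH it has no $f(K)n^{o(\sqrt K)}$ time algorithm. These statements hold even for polynomially bounded integer coordinates, and even for approximation within a factor $1+1/(64n^4)$.*

Encoding values by small shifts of grid points is familiar from grid tiling reductions, as in [15]. Here two further properties are needed: omitting a site must shorten the tree, and stretching a row must give no profit. We obtain both by using the Aztec diamond. For even $k\ge4$, let
$$Z=\{(x,y): x,y\in\mathbb Z+\tfrac12,\ |x|+|y|\le k\},\qquad K=|Z|=2k(k+1).$$
Let $G$ be the graph joining the sites at distance 1.

**Lemma 2.3** *Every nonempty proper subset $U$ of $Z$ has $l(MST(U))<K-3/2$.*

**Proof** We construct a Hamiltonian path of $G$ that turns at every inner vertex. For even $i\le k$, consider the sites with $|x|+|y|\in\{i-1,i\}$. In the first quadrant they form the staircase
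$$(i-\tfrac12,\tfrac12),\ (i-\tfrac32,\tfrac12),\ (i-\tfrac32,\tfrac32),\ \dots,\ (\tfrac12,i-\tfrac32),\ (\tfrac12,i-\tfrac12).$$
Joining this staircase and its three mirror images across the axes gives a cycle whose edges are alternately horizontal and vertical. Delete the edge between $(i-\frac32,\frac12)$ and $(i-\frac12,\frac12)$. If $i<k$, add the edge between $(i-\frac12,\frac12)$ and $(i+\frac12,\frac12)$. Doing this for all even $i$ gives the required path, of length $K-1$.

Skipping one site shortens this path by 1 or by $2-\sqrt2>1/2$. Skipping more sites cannot lengthen it. □

For $1\le j\le k$, let $R_j$ be the boundary of the rectangle with corners $(\pm(k-j+\frac12),\pm(j-\frac12))$, directed counterclockwise. Each row and each column of $Z$ is a full side of exactly one rectangle. Hence the cycles $R_1,\dots,R_k$ partition the edges of $G$.

The sites are the points with $|y|=i-\frac12$ and $|x|=k-j+\frac12$, where $1\le i\le j\le k$. If $i=j$, such a site is a corner of $R_j$. If $i<j$, it is a *crossing*, through which $R_i$ passes horizontally and $R_j$ vertically. In particular, any two rectangles cross.

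**Lemma 2.4** *Let $w$ be an integer weighting of the edges of $G$ that has total zero, vanishes on $R_1$ and $R_k$, and is not identically zero. Then $G$ has a spanning tree $T$ with $w(T)\le-1$.*

**Proof** Let $T_h$ consist of all rows and the column $x=\frac12$. Let $T_v$ consist of all columns and the row $y=\frac12$. Both are spanning trees. The extra column lies in $R_k$ and the extra row in $R_1$, so $w(T_h)+w(T_v)=0$. We are done unless both weights are zero.

In that case, take an edge $e$ with $w(e)<0$. If $e$ is vertical, exchange it for the edge of $T_h$ that joins the same two rows. That edge has weight zero, so the new tree has weight $w(e)$. If $e$ is horizontal, use $T_v$ instead. □

**Proof of Theorem 2.2** We reduce from the problem of finding a clique of size $k-2$ in a graph on the vertices $2,\dots,N-1$. This problem is NP-hard and W[1]-hard, and under ETH it has no $f(k)N^{o(k)}$ time algorithm (see [6]). We may assume that the graph has an edge and that $4\le k\le N$. By adding a universal vertex if necessary, we may also assume that $k$ is even.

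Add two more universal vertices, $1$ and $N$, and call the result $H$. Put $D_1=\{1\}$, $D_k=\{N\}$, and $D_j=\{2,\dots,N-1\}$ for the other $j$. We seek pairwise adjacent vertices $a_j\in D_j$.

Let $\varepsilon=1/(32KN^2)$ and $\delta=2\varepsilon N$. The displacements are as follows.

- At a crossing of $R_i$ and $R_j$, whose unit directions there are $u$ and $v$, allow $\varepsilon(au+bv)$ for every edge $ab$ of $H$ with $a\in D_i$ and $b\in D_j$.
- At a corner of $R_j$ with incoming direction $u$ and outgoing direction $v$, allow $\varepsilon a(u+v)$ for every $a\in D_j$.

We have $\max(K,N)\le n\le KN^2$, and scaling by $1/\varepsilon$ makes all coordinates polynomially bounded integers.

A transversal gives each site $z$ of $R_j$ a label $a_j(z)\in D_j$. For a directed edge $e=(z,z')$ of $R_j$, put $w(e)=a_j(z')-a_j(z)$. At crossings and corners alike $u\perp v$, so the linear change of $e$ is $\varepsilon w(e)$. By Lemma 2.1(b), its new length lies between $1+\varepsilon w(e)$ and $1+\varepsilon w(e)+4\delta^2$. The weights sum to zero around each rectangle, and they vanish on $R_1$ and $R_k$.

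If the clique exists, label all of $R_j$ by $a_j$. Every edge of $G$ then has length at least 1, and every other pair has distance at least $\sqrt2-2\delta>1$. This transversal has $l(MST(P))\ge K-1$.

Conversely, let $P$ be a $K$-set with $l(MST(P))>K-1-\varepsilon/2$. If $P$ missed a cloud, Lemmas 2.1(a) and 2.3 would give $l(MST(P))<K-3/2+1/8$. So $P$ is a transversal. If its weighting $w$ were not identically zero, Lemma 2.4 would give
$$l(MST(P))\le K-1-\varepsilon+4K\delta^2=K-1-\varepsilon/2.$$
Hence each rectangle has a constant label. Since any two rectangles cross, the labels are pairwise adjacent.

Finally, $1/(64n^4)\le\varepsilon/(2K)$ and $(K-1)/(1+\varepsilon/(2K))>K-1-\varepsilon/2$. Thus a clique, if there is one, can be read from any solution within the stated factor. Since $K=O(k^2)$, all the claims follow. □

In particular, the planar problem has no fully polynomial approximation scheme unless P = NP.

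## 3 An exact algorithm for the planar case

In this section we show that the exponent in Theorem 2.2 has the right order. Following Marx and Pilipczuk [14], we add three guard points and apply planar separators to a diagram of the unknown solution. Since the length of an MST is not a sum of local terms, we also keep track of bottleneck distances.

**Theorem 3.1** *An MST-remote K-set of $n$ points in the plane can be computed in $n^{O(\sqrt K)}$ time on a real RAM.*

Assume $K\ge2$. Choose a triangle $\Delta$ whose interior contains every closed disk having two points of $S$ as a diameter. Its corners are the *guards*. We use the following standard facts, which do not require general position [3, Chapter 2].

- A triangulation of $\Delta$ whose vertices are the guards and $j$ interior points has $2j+1$ triangles.
- A Delaunay triangulation always exists. A triangulation is Delaunay if and only if every interior edge passes the *local test*: the third vertex of one incident triangle is not strictly inside the circumcircle of the other.
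- If the closed disk with diameter $uv$ contains no other vertex, then $uv$ is an edge of every Delaunay triangulation.

The last condition holds for each edge $uv$ of $MST(P)$, because a third point in the disk would be at distance less than $|u-v|$ from both ends. Thus every Delaunay triangulation of $P$ and the guards contains $MST(P)$.

Put $m=2K+1$ and $b=47\sqrt m+3$. A *run* is a sequence of $m$ nondegenerate counterclockwise triangles whose vertices are points of $S$ or guards. We process a run while maintaining a set $F$ of directed edges. Initially $F$ consists of the three clockwise sides of $\Delta$. For each directed side $uv$ of the next triangle, do the following.

1. If $vu\in F$, remove it. If it carries a triangle, apply the local test to that triangle and the new one, and reject if the test fails.
2. If $vu\notin F$, insert $uv$, carrying the new triangle. Reject if $uv$ was already present.

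The run is *valid* if it is not rejected, $|F|\le b$ after each triangle, and $F$ is empty at the end.

**Lemma 3.2** *Every valid run lists a Delaunay triangulation of the guards and a $K$-set $P\subseteq S$. Every $K$-set arises from some valid run.*

**Proof** In a valid run, the directed boundaries of the triangles sum to the boundary of $\Delta$. By comparing winding numbers, a point on no edge is covered exactly once if it lies in $\Delta$, and is otherwise not covered. So the triangles tile $\Delta$.

Each side other than those of $\Delta$ is a full side of a second triangle lying across it. No vertex can lie in its relative interior, since a triangle at that vertex would overlap one of these two. No point of $S$ lies on a side of $\Delta$. Hence the tiling is a triangulation. It has $K$ interior vertices, and all its interior edges pass the local test.

Conversely, take a Delaunay triangulation of a $K$-set and the guards. The adjacency graph of its $m$ triangles is planar and has maximum degree at most 3. By the separator theorem [12], its nodes split into $A,B,C$ with $|A|,|B|\le2m/3$, $|C|\le2\sqrt{2m}$, and no edge between $A$ and $B$. List $A$, then $C$, then $B$, ordering $A$ and $B$ recursively. The number of adjacencies leaving any prefix is at most
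$$6\sqrt{2m}\sum_{i\ge0}(2/3)^{i/2}<47\sqrt m.$$
The set $F$ consists of the corresponding edges and at most three sides of $\Delta$, so the run is valid. □

**Proof of Theorem 3.1** During a run, let $\Gamma$ be the graph of the sides seen so far that have both ends in $S$. Call a point of $S$ *active* if it is an end of an edge in $F$. In a valid run, a point is active whenever some but not all of its triangles have been processed. Hence a point that ceases to be active never occurs again.

For active points $x$ and $y$, let $\beta(x,y)$ be the minimum, over all $x$–$y$ paths in $\Gamma$, of the length of the longest edge. Put $\beta(x,x)=0$, and put $\beta(x,y)=\infty$ if there is no path.

When a triangle arrives, introduce its inactive vertices in $S$ as isolated points, and add its sides within $S$ one at a time. Adding an edge $uv$ of length $d$ changes the weight of a minimum spanning forest of $\Gamma$ by $d$ if $\beta(u,v)=\infty$, and by $\min\{0,d-\beta(u,v)\}$ otherwise. The new value of $\beta(x,y)$ is
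$$\min\{\beta(x,y),\ \max(\beta(x,u),d,\beta(v,y)),\ \max(\beta(x,v),d,\beta(u,y))\}.$$
Afterwards, forget the inactive points.

A *state* consists of $F$, $\beta$, and the number of triangles processed. The state and the next triangle determine the outcome of all tests, the next state, and the change of weight. This defines a weighted acyclic digraph. Its paths from the initial state to the final state are the valid runs, and the weight of such a path is $l(MST(P))$ for the corresponding set $P$. By Lemma 3.2, a longest path gives an optimal $K$-set.

It remains to count the states. There are $n^{O(b)}$ choices for $F$ together with its triangles. The function $\beta$ lives on at most $2b$ points, takes values in a fixed set of size $O(n^2)$, and satisfies $\beta(x,z)\le\max(\beta(x,y),\beta(y,z))$. It is therefore determined by a minimum spanning tree with respect to $\beta$ itself, since $\beta(x,y)$ is the largest weight on the tree path from $x$ to $y$. This leaves $n^{O(b)}$ choices for $\beta$. The reachable part of the digraph can thus be built and searched in $n^{O(\sqrt K)}$ time. □

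For rational input on a Turing machine, only the sums of lengths need to be approximated. The algorithm then attains additive error $2^{-p}$ at the cost of a factor polynomial in $p$ and the input length. So it also matches the approximate version of Theorem 2.2 in that model.

## 4 Four-dimensional case

**Theorem 4.1** *Under ETH, the MST-remote K-set problem in $\mathbb R^4$ has no $f(K)n^{o(K/\log K)}$ time algorithm.*

We use Lenz's configuration of two orthogonal circles (see [8]). We combine it with polynomials having two double roots, a device from the theory of the moment curve that also underlies [4]. The reduction starts from the following problem.

**List circulation problem:** We are given a digraph whose underlying graph is simple and has maximum degree at most 3. Each node has a nonempty list of *options*. An option assigns integers in $[0,M]$ to the arcs at that node so that inflow equals outflow. Choose one option per node so that the two ends of every arc agree.

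**Lemma 4.2** *Under ETH, instances with $4k$ nodes, $5k$ arcs, and with $M$ and all list sizes at most $N^{O(1)}$ cannot be solved in $f(k)N^{o(k/\log k)}$ time.*

**Proof** Marx [13] proved this lower bound for Partitioned Subgraph Isomorphism. There we have a pattern graph with $k$ edges and no isolated vertices, and a host graph on $\{1,\dots,N\}$ with disjoint classes $D_v$, one for each pattern vertex $v$. We must choose $a_v\in D_v$ so that $a_ua_v$ is a host edge for every pattern edge $uv$.

Put $c(a)=a+2Na^2$. For $a\ne b$, the sum $c(a)+c(b)$ determines $a+b$ and $a^2+b^2$, and hence $\{a,b\}$.

For each pattern edge $e$, create an arc $e^-\to e^+$ on two new nodes. For a pattern vertex $v$ with incident edges $e_1,\dots,e_d$, join $e_i^+$ to $e_{i+1}^-$ (indices modulo $d$) by a directed path through one new node. Call the arcs of these paths *$v$-arcs*.

The middle node of such a path may assign $c(a)$ to both its arcs, for any $a\in D_v$. For $e=uv$, each of $e^-$ and $e^+$ has one option for every host edge $ab$ with $a\in D_u$ and $b\in D_v$. This option assigns $c(a)$ to the $u$-arc, $c(b)$ to the $v$-arc, and $c(a)+c(b)$ to $e^-\to e^+$. (If some list is empty, the answer is no.)

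Agreement on the arc $e^-\to e^+$ forces both its ends to use the same host edge. Hence the solutions of the two instances correspond. □

**Proof of Theorem 4.1** *The sites.* Take an instance from Lemma 4.2 and put $K=9k$. Let
$$\gamma(t)=\Big(\frac{1-t^2}{1+t^2},\frac{2t}{1+t^2}\Big),\qquad p(t)=(\gamma(t),0,0),\qquad q(s)=(0,0,\gamma(s)).$$
The point $\gamma(t)$ lies on the unit circle at angle $2\arctan t$. Number the nodes $1,\dots,4k$. Node $i$ receives the parameter $t_i=\lambda2^i$ and the site $p(t_i)$. An arc $e$ between $i$ and $j$ receives the parameter $s_e=t_i+t_j$ and the site $q(s_e)$. These $K$ sites are distinct.

We choose $\lambda\in\{1,\dots,K\}$ so that no three consecutive sites on a circle are equally spaced. This is possible because equal spacing of parameters $\lambda a<\lambda b<\lambda c$ means
$$(b-a)(1+\lambda^2bc)=(c-b)(1+\lambda^2ab).$$
This equation is linear in $\lambda^2$ and is not an identity, so each triple excludes at most one $\lambda$.

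All parameters exceed 1, so the sites on each circle lie in an open quarter of it. Distances within a circle are therefore less than $\sqrt2$, while every *cross pair* $p(t_i),q(s_e)$ is at distance exactly $\sqrt2$. Let $\Pi$ consist of the two paths through consecutive sites, and put $\Lambda=l(\Pi)+\sqrt2$. We have the following strict inequalities.

(i) Every nonempty proper subset $U$ of the sites has $l(MST(U))<\Lambda$. Indeed, skipping a site shortens its path, since no three points of a circle are collinear.

(ii) A nonconsecutive pair on one circle is longer than each edge of $\Pi$ between its ends. A cross pair is longer than every edge of $\Pi$.

By (ii) and Kruskal's algorithm, if $\delta$ is small then the MST of a transversal consists of the displaced $\Pi$ and one shortest cross pair.

*The displacements.* For a site $z$, let $F_z$ be the sum of $(z-z')/|z-z'|$ over its neighbors $z'$ in $\Pi$. Under displacements $x_z$, the linear change of $l(\Pi)$ is $\sum_zF_z\cdot x_z$. A neighbor at angular distance $\theta$ contributes $\pm\cos(\theta/2)$ to the tangential component of $F_z$, with opposite signs on the two sides. By the choice of $\lambda$, this component is nonzero.

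We claim that for every node $i$ and every polynomial $A$ of degree at most 2, there is a vector $x$ with
$$F_{p(t_i)}\cdot x=0,\qquad (1+t_i^2)(1+s^2)\,(p(t_i)-q(s))\cdot x=A(s)\quad\text{for all }s.$$
To see this, write $x=\rho\,p(t_i)+\sigma\tau+(0,0,x_3,x_4)$, where $\tau$ is the unit tangent at $p(t_i)$. Then
$$(1+s^2)(p(t_i)-q(s))\cdot x=\rho(1+s^2)-x_3(1-s^2)-2x_4s.$$
So the second condition determines $\rho,x_3,x_4$, and the first then determines $\sigma$. Symmetrically, a polynomial $B(t)$ of degree at most 2 defines a vector $y$ at an arc site $q(s_e)$.

We use $\varepsilon x$ and $\varepsilon y$ as displacements. The linear change of $l(\Pi)$ is then zero, and that of the cross pair $(i,e)$ is
$$\varepsilon\mu_{ie}\big(A(s_e)+B(t_i)\big),\qquad \mu_{ie}=\frac1{\sqrt2(1+t_i^2)(1+s_e^2)}.$$

For an arc $e$ from $j$ to $j'$, write
$$Q_e(t)=(t-t_j)^2(t-t_{j'})^2=t^4-2s_et^3+r_e(t),$$
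where $r_e$ has degree at most 2. For each integer $c\in[0,M]$, let $\psi_{e,c}$ be the linear polynomial with value $-c$ at $t_j$ and value $c$ at $t_{j'}$. For each option $o$ of a node $i$, choose a polynomial $\varphi_o$ of degree at most 2 with $\varphi_o(s_e)=o(e)$ on the outgoing arcs and $\varphi_o(s_e)=-o(e)$ on the incoming arcs. It exists because $i$ has at most three arcs.

Let $C$ be twice the largest of all the numbers $|\varphi_o(s_e)|$ and $|\psi_{e,c}(t_i)|$, including those for nonincident pairs. The clouds of node $i$ and of arc $e$ are given by
$$A(s)=C(t_i^4-2st_i^3)+\varphi_o(s),\qquad B(t)=Cr_e(t)+\psi_{e,c}(t),$$
as $o$ and $c$ vary. A transversal chooses options $o_i$ and integers $c_e$, and the value of $A(s_e)+B(t_i)$ is
$$w(i,e)=CQ_e(t_i)+\varphi_{o_i}(s_e)+\psi_{e,c_e}(t_i).$$

If $i$ is not an end of $e$, then $Q_e(t_i)\ge1$, so $w(i,e)\ge0$. If $i$ is the tail of $e$, then $w(i,e)=o_i(e)-c_e$. If $i$ is the head, then $w(i,e)=c_e-o_i(e)$. Since inflow equals outflow in every option, these integers sum to zero over all incident pairs. Hence, if the circulation instance is solvable, some transversal has all $w(i,e)\ge0$. If it is not, every transversal has some $w(i,e)\le-1$.

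*The gap.* Let $\eta\in(0,1)$ be a lower bound for the distances between sites, the margins in (i) and (ii), and the numbers $\mu_{ie}$. It depends only on the digraph. Let $X\ge1$ bound the norms of all the vectors $x$ and $y$, and put
$$\varepsilon=\frac{\eta^2}{100KX^2},\qquad\delta=\varepsilon X.\tag{1}$$
Then $2K\delta\le\eta/50$. In particular, the inequalities (ii) survive the displacement. The errors in Lemma 2.1(b), summed over $K$ edges, are at most $4K\delta^2/\eta=\varepsilon\eta/25$.

If the instance is solvable, some transversal therefore has an MST of length at least $\Lambda$. Otherwise, every transversal has an MST of length at most $\Lambda-\varepsilon\eta/2$. By (i) and Lemma 2.1(a), so does every other $K$-set. Replacing the points by distinct rational points within distance $\varepsilon\eta/(100K)$ leaves a gap of at least $\varepsilon\eta/4$.

The construction takes $g(k)N^{O(1)}$ time for a computable $g$, and it has $K=9k$ and $n\le kN^{O(1)}$. Lemma 4.2 completes the proof. □

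## 5 TSP case

Exhaustive search finds a TSP-remote K-set in $n^{O(K)}$ time on a real RAM. In contrast to Theorem 3.1, the order of this exponent is optimal in the plane under ETH. Our construction is a circular version of the two-mode chains of Papadimitriou [16], and the source problem is a form of $k$-SUM (compare [17]).

**Theorem 5.1** *Under ETH, the TSP-remote K-set problem in the Euclidean plane, with coordinates given in binary, has no exact $f(K)n^{o(K)}$ time algorithm.*

**Proof** Fix an even $m\ge4$ and put $K=2m$. Let $u_0,\dots,u_{m-1}$ be the vertices of a regular polygon on the unit circle, in counterclockwise order. Its side is $a=2\sin(\pi/m)$. Put $h=a/2$, $v_i=(1+h)u_i$ and $b=(1+h)a$. The sites are the $u_i$ and the $v_i$. Call the edges $u_iv_i$ *rungs* and the sides of the two polygons *rails*.

We first find the optimal tours of the sites. Give each $u_i$ the potential $a/2$ and each $v_i$ the potential $b/2$, and subtract from every distance the potentials of its ends. This changes all tours by the same amount. Rails now have cost zero, and rungs have negative cost. All other pairs have positive cost. This is clear within a polygon, and for $i\ne j$ we have
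$$|u_i-v_j|^2=h^2+(1+h)|u_i-u_j|^2\ge h^2+ab>\frac{h^2a^2}4+ab=\Big(\frac{a+b}2\Big)^2.$$

Consider a tour that uses all the rungs and otherwise only rails. Its rails form a perfect matching of each polygon. The two matchings must be out of phase, since otherwise they close 4-cycles. There are thus exactly two such tours, and they are the only optimal ones. Tour $T_0$ uses $u_iu_{i+1}$ for even $i$, and $T_1$ uses it for odd $i$. Let $\Lambda$ be their length.

Both tours turn at every site, so each nonempty proper subset of the sites has a tour shorter than $\Lambda$. Choose $\eta\in(0,1)$ below these savings, below the excess of any other tour over $\Lambda$, and below all distances between sites.

Now let $C_0,\dots,C_{m-1}$ be nonempty sets of integers of absolute value at most $X$, where $X\ge1$. Define $\varepsilon$ and $\delta$ by (1). The sites $v_i$ are not displaced. At $u_i$, allow the displacements $(-1)^i\varepsilon c\,\tau_i$ for $c\in C_i$, where $\tau_i$ is the counterclockwise unit tangent.

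Suppose a transversal chooses the numbers $c_i$. The rungs have linear change zero, and the rail $u_iu_{i+1}$ has linear change $-(-1)^i\varepsilon\cos(\pi/m)(c_i+c_{i+1})$. Hence $T_0$ and $T_1$ have the opposite linear changes
$$\mp\,\varepsilon\cos(\pi/m)\sum_ic_i.$$
Every other tour remains longer than $\Lambda$. So $l(TSP(P))\ge\Lambda$ if $\sum_i c_i=0$, and otherwise
$$l(TSP(P))\le\Lambda-\varepsilon/\sqrt2+\varepsilon/25\le\Lambda-\varepsilon/2.$$
By Lemma 2.1(a), the last bound also holds for $K$-sets that miss a cloud. Rounding to distinct rational points within distance $\varepsilon/(100K)$ leaves a gap of at least $\varepsilon/4$. An optimal $K$-set therefore tells us whether some choice has $\sum_i c_i=0$.

Under ETH there is a constant $\sigma>0$ such that Subset Sum with $N$ items of $O(N)$ bits has no $O(2^{\sigma N})$ time algorithm. This follows from the sparsification lemma [11] and the textbook reduction from 3-SAT. Split the items into $m$ nearly equal groups. Let $C_i$ be the set of subset sums of group $i$, and subtract the target from every element of $C_0$. For fixed $m$, we get $n=O(2^{N/m})$ points with coordinates of $O(N)$ bits.

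An algorithm with running time $f(K)n^{g(K)}$ would then solve Subset Sum in $2^{(g(2m)+O(1))N/m}N^{O(1)}$ time. If $g(K)=o(K)$, a sufficiently large constant $m$ gives a contradiction. □

## 6 Steiner case

In this section we return to general metric graphs. The proof adds two-point clouds to a standard reduction from satisfiability to Steiner tree. General methods for lifting NP-hardness proofs to the polynomial hierarchy are developed in [9].

**Proposition 6.1** *Given a metric graph with integer weights and integers $K$ and $B$, it is $\Sigma_2^p$-complete to decide whether some $K$-set $P$ has $l(St(P))\ge B$.*

**Proof** The condition says that there is a $K$-set all of whose Steiner trees have length at least $B$, so the problem is in $\Sigma_2^p$. For hardness, we use the $\Sigma_2^p$-complete problem of deciding $\exists x\,\forall y\,\neg\phi(x,y)$ for a 3-CNF formula $\phi$ [18]. Let $r\ge1$ be the total number of variables, and put $M=3r+1$.

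The *core* of our graph consists of a root and $2r$ literal nodes, each joined to the root by an edge of weight 1. We attach the following *groups* by *heavy* edges of weight $M$.

- One node is joined to the root.
- For each clause, one node is joined to the literals of the clause.
- For each variable $y_j$, one node is joined to both its literals.
- For each variable $x_i$, there is a group of two nodes $t_i^0,t_i^1$, joined to each other by an edge of weight 1. A heavy edge joins $t_i^b$ to the literal that is true when $x_i=b$.

Let $K$ be the number of groups and let $B=KM+r+1$. The instance is the shortest-path metric of this graph. Minimum Steiner trees have the same length in the graph and in its metric, so we argue in the graph.

A $K$-set that misses a group can be connected at cost at most $(K-1)M+3r<B$. Any other $K$-set $P$ has one node in each group, and so defines an assignment $x$. We show that $l(St(P))\le KM+r$ if and only if $\phi(x,y)$ holds for some $y$.

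Given such a $y$, take the root edges of the $r$ true literals and one suitable heavy edge for each group. This tree has weight $KM+r$.

Conversely, a Steiner tree of weight at most $KM+r$ has exactly one heavy edge at each group. Hence it contains the root, and none of its paths between core nodes passes through a group. Every literal in the tree therefore uses its root edge. The group of each variable forces one of its literals into the tree, and these root edges use up the remaining weight $r$. So the tree contains exactly one literal per variable and no edge $t_i^0t_i^1$. Its literals define an assignment that extends $x$ and satisfies every clause. □

## 7 Concluding remarks

Under ETH, the best exponent in the plane is of order $\sqrt K$ for the MST-remote K-set problem and of order $K$ for the exact TSP-remote K-set problem. For spanning trees in four dimensions a factor of $\log K$ remains, and in three dimensions we do not know the order of the exponent.

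The gaps in our geometric reductions tend to zero, so they do not exclude polynomial time approximation schemes. We also leave open whether the TSP-remote K-set problem is $\Sigma_2^p$-hard in the plane.
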